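\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\E{\mathbb{E}}
\newcommand\cip{{i\!p}^{\times}}
\newcommand\dist{\mathrm{d}}
\newcommand\margin{\mathrm{M}}
\newcommand\de[1]{\llbracket #1 \rrbracket}

\begin{document}

\title{Optimal Margin Bounds for the\\ Multithreshold Entropy Linear Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multithreshold linear classifier cuts the space with several parallel hyperplanes. The Multithreshold Entropy Linear Classifier (MELC) of Czarnecki and Tabor chooses their common normal by maximizing the Cauchy-Schwarz divergence between kernel density estimates of the projected classes. Its large margin property has been proved only for a simplified model, with the entropy terms removed and one constant window width.

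We prove this property for the complete model, with optimal constants. We first find the smallest possible divergence of two classes separated by a given gap, in terms of a quotient of theta functions. This gives a bound on the smoothed margin which is free of the sample size and the dimension, holds for every choice of window widths, and cannot be improved for any value of the largest margin $\margin$. For a constant width $\sigma$ it implies that the squared hard margin is at least $\margin^2-4\sigma^2\log(2|X_+||X_-|)$, where the factor $2$ is best possible. We obtain an equally sharp bound for Silverman's rule.

Finally, we show that global optimality is not needed for a local guarantee. Every stationary point with a sufficiently large margin nearly maximizes it among the directions which order the two classes in the same way.
\end{abstract}

\section{Introduction}

A linear classifier labels a point $x\in\R^d$ by comparing the number $v^Tx$ with a threshold. A multithreshold linear classifier keeps the projection but allows several thresholds, and so can learn patterns such as $+\!-\!+$ or XOR. Given finite classes $X_+,X_-\subset\R^d$, in which we allow repeated points, a natural measure of the quality of a vector $v$ from the unit sphere $S$ is its \emph{margin}
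$$
\dist(v):=\min\{|v^T(x_+-x_-)| : x_+\in X_+,\ x_-\in X_-\}.
$$
We write $\margin:=\max_{v\in S}\dist(v)$ for the largest margin and $N:=|X_+||X_-|$ for the number of \emph{cross pairs} $(x_+,x_-)$.

Czarnecki and Tabor~\cite{CT} proposed to select $v$ by an information theoretic criterion. For a finite $P\subset\R$ let
$$
\de{P}_\sigma:=\frac1{|P|}\sum_{p\in P}\mathcal N(p,\sigma^2)
$$
be the Gaussian kernel density estimate with window width $\sigma$. The \emph{cross-information potential} and the \emph{Cauchy-Schwarz divergence}~\cite{Principe} of two densities are
$$
\cip(f,g):=\int fg,\qquad D_{CS}(f,g):=\log\int f^2+\log\int g^2-2\log\int fg .
$$
The first two terms of $D_{CS}$ are Renyi's quadratic entropies with the sign reversed. MELC solves the following problem and then labels each point by the larger of the two estimated densities.

\medskip
\noindent{\bf Optimization problem.} {\em Given window widths $\sigma_\pm(v)>0$, maximize over $v\in S$ the function
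$$
D(v):=D_{CS}\big(\de{v^TX_+}_{\sigma_+(v)},\de{v^TX_-}_{\sigma_-(v)}\big).
$$}

By default the widths follow Silverman's rule~\cite{Silverman}, that is
\begin{equation}\label{eq:silverman}
\sigma_\pm(v)^2=(4/3)^{2/5}|X_\pm|^{-2/5}\,v^T\Sigma_\pm v,
\end{equation}
where $\Sigma_\pm$ are the empirical covariance matrices. Whenever we use this rule we assume that they are nonsingular.

The main theorem of~\cite{CT} (Theorem 4.3 there) concerns a simpler problem. Both widths equal a constant $\sigma$, the entropies are dropped, and $\bar v$ is a global minimizer of $\cip$. The conclusion is\footnote{The constant printed in~\cite{CT} is $\sigma\sqrt{2\log N}$. It comes from using the variance $\sigma^2$ in place of $2\sigma^2$ for the integral of a product of two kernels in Proposition 4.1 there. At the end of the Evaluation Section we show that the correction is necessary.}
\begin{equation}\label{eq:old}
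\dist(\bar v)\ge\margin-2\sigma\sqrt{\log N}.
\end{equation}
This leaves several questions. Does the large margin survive the entropy terms, whose size can be of order $\log N$? What happens under Silverman's rule? Does any guarantee remain when $N\to\infty$ and $\sigma$ is fixed? And what can be said about the stationary points, which are all that steepest ascent finds?

In this paper we answer these questions. The answer is governed by the function
\begin{equation}\label{eq:Phi}
\Phi(m):=-2\log\Theta(m),\qquad
\Theta(m):=\frac{\sum_{j\text{ odd}}e^{-j^2m^2/2}}{\sum_{j\text{ even}}e^{-j^2m^2/2}}\qquad(m>0),
\end{equation}
where $j$ runs over $\Z$, and $\Phi(0):=0$. For a constant width $\sigma$ we prove that every maximizer $\bar v$ of the full objective $D$ satisfies
\begin{equation}\label{eq:intro}
\frac1N\sum_{x_+,x_-}\exp\Big(-\frac{(\bar v^T(x_+-x_-))^2}{4\sigma^2}\Big)\le\Theta\Big(\frac{\margin}{\sqrt2\sigma}\Big)\le2\exp\Big(-\frac{\margin^2}{4\sigma^2}\Big).
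\end{equation}
Our results can be summarized as follows:
\begin{itemize}
\item the first bound in \eqref{eq:intro}, which involves neither $N$ nor $d$, is optimal for every $\margin$ and $\sigma$ (Theorems~\ref{th:main} and~\ref{th:toy}),
\item it gives $\dist(\bar v)^2\ge\margin^2-4\sigma^2\log(2N)$, and $2N$ cannot be replaced by $cN$ with $c<2$ (Corollary~\ref{co:fixed} and Theorem~\ref{th:hard}),
\item both bounds extend to arbitrary widths, including Silverman's rule, with one extra term which is also necessary (Theorems~\ref{th:main} and~\ref{th:hard}),
\item the density-based decision rule inherits the margin (Proposition~\ref{pr:rule}),
\item a bound with the same leading term holds at stationary points, relative to the directions with the same ordering of the classes (Theorem~\ref{th:local}).
\end{itemize}

After discussing related work we prove a sharp inequality for the divergence of two separated subsets of $\R$. From it we derive the margin bounds. We then pass to steepest ascent, and finish with planar datasets on which the bounds are asymptotically attained.

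\section{Related work}

The closest work is~\cite{CT}, from which we take the model and the comparison of $\cip$ with the contribution of the nearest cross pair. For the full divergence that paper studies Gaussian classes and the limit $\sigma\to\infty$. Later, Czarnecki~\cite{Czarnecki} related the model without entropies to the misclassification error, and Jozefowicz and Czarnecki~\cite{JC} gave fast approximations of the objective. We know of no earlier margin bound for the full divergence or for Silverman's rule.

That a kernel criterion selects the largest margin as $\sigma\to0$ was observed for Parzen classifiers by Tong and Koller~\cite{TK}, and for minimum density hyperplanes by Pavlidis, Hofmeyr and Tasoulis~\cite{PHT}. Smoothing the margin by a logarithm of a sum of exponentials is standard in the study of exponential losses, as is reading the gradient weights as approximate SVM multipliers~\cite{RZH,LL}. We use both ideas. Margins measured against the class covariances appear in the Maxi-Min Margin Machine~\cite{HYKL}.

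Our one-dimensional inequality is proved by the linear programming method of Cohn and Elkies~\cite{CE} and Cohn and Kumar~\cite{CK}, in which an auxiliary function has double zeros at the distances of the extremal configuration. Theta functions arise in a similar way in the extremal problems for the Gaussian solved by Carneiro, Littmann and Vaaler~\cite{CLV}. Multiple zeros of sums of shifted Gaussians were studied by Gr\"ochenig, Romero and St\"ockler~\cite{GRS}. Equidistant alternating chains are known to be optimal for some other energies~\cite{BKN}. We have not found Theorem~\ref{th:gap} in this literature.

\section{Cauchy-Schwarz divergence}

In this section we work on the real line and ask how small the divergence of two sets can be when they are separated by a gap.

\subsection{Scale invariance}

For finite $P,P'\subset\R$ and $V>0$ put
$$
A_V(P,P'):=\frac1{|P||P'|}\sum_{p\in P,\,p'\in P'}\exp\Big(-\frac{(p-p')^2}{2V}\Big)\in(0,1].
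$$
The formula for the integral of a product of two normal densities gives
\begin{equation}\label{eq:prod}
\cip(\de P_\sigma,\de{P'}_{\sigma'})=\frac{A_V(P,P')}{\sqrt{2\pi V}}\quad\text{for }V=\sigma^2+\sigma'^2 .
\end{equation}
Given sets $P_\pm$ and widths $\sigma_\pm$, we write
$$
V:=\sigma_+^2+\sigma_-^2,\quad A_\times:=A_V(P_+,P_-),\quad A_\pm:=A_{2\sigma_\pm^2}(P_\pm,P_\pm),\quad
\kappa:=\log\frac{V}{2\sigma_+\sigma_-}.
$$
The number $\kappa\ge0$ measures the mismatch of the widths and vanishes when they are equal. By \eqref{eq:prod},
\begin{equation}\label{eq:split}
D_{CS}(\de{P_+}_{\sigma_+},\de{P_-}_{\sigma_-})=-2\log A_\times+\log A_++\log A_-+\kappa .
\end{equation}
No term changes when the sets and the widths are multiplied by a common factor, so we may assume that $V=1$ whenever it is convenient.

\subsection{Theta functions}

We use two classical facts~\cite[Sections 3.1 and 2.3]{BB}. The first is Jacobi's triple product: for $0<Q<1$ and complex $w\ne0$,
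\begin{equation}\label{eq:triple}
\sum_{j\in\Z}Q^{j^2}w^j=\prod_{l\ge1}(1-Q^{2l})(1+Q^{2l-1}w)(1+Q^{2l-1}/w).
\end{equation}
The second concerns $\theta_2=\sum_jQ^{(j+1/2)^2}$, $\theta_3=\sum_jQ^{j^2}$ and $\theta_4=\sum_j(-1)^jQ^{j^2}$:
\begin{equation}\label{eq:jacobi}
Q\frac{d}{dQ}\log\frac{\theta_2}{\theta_3}=\frac14\theta_4^4 .
\end{equation}

\begin{lemma}\label{le:Phi}
The function $\Phi$ is continuous on $[0,\infty)$. Both $\Phi(m)$ and $\Phi(m)/m^2$ increase with $m>0$, and
$$
\max\{0,\,m^2-2\log2\}\le\Phi(m)<m^2\quad\text{for }m>0.
$$
\end{lemma}

\begin{proof}
By \eqref{eq:triple}, $\theta_4$ takes values in $(0,1)$ and decreases in $Q$. The two sums in \eqref{eq:Phi} differ by $\theta_4(e^{-m^2/2})$ and tend to infinity as $m\to0$, so $\Phi(m)\to0$. Since $\Theta(m)=\theta_2/\theta_3$ at $Q=e^{-2m^2}$, identity \eqref{eq:jacobi} yields
$$
\Phi(m)=\int_0^{m^2}\theta_4(e^{-2a})^4\,da .
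$$
The integrand is increasing and lies in $(0,1)$. This proves everything except the bound with $2\log2$. For that bound put $q=e^{-m^2/2}$ and note that
$$
\sum_{j\text{ odd}}q^{j^2}=2\sum_{r\ge0}q^{(2r+1)^2}\le2q\sum_{r\ge0}q^{4r^2}\le2q\sum_{j\text{ even}}q^{j^2}. \qedhere
$$
\end{proof}

From now on $K(x):=e^{-x^2/2}$. The next lemma constructs the auxiliary function on which our inequality rests.

\begin{lemma}\label{le:aux}
For every $m>0$ there is a real, even, summable sequence $(\eta_j)_{j\in\Z}$ such that the functions
$$
h(x):=\sum_j\eta_jK(x-jm),\qquad F(\xi):=\sum_j\eta_je^{ij\xi}
$$
satisfy $h(x)\le0$ for $|x|\ge m$ and $|1-F(\xi)|\le\Theta(m)$ for all $\xi\in\R$.
\end{lemma}

\begin{proof}
Let $q=e^{-m^2/2}$. We first construct $h$ up to a positive factor. The product
$$
G(w):=(1-q^2w)(1-q^2/w)\prod_{l\ge2}(1-q^{4l-2}w)^2(1-q^{4l-2}/w)^2
$$
is holomorphic for $w\neq0$. Put $h(x):=K(x)G(e^{mx})$. This function is even, has simple zeros at $\pm m$, and has double zeros at $\pm3m,\pm5m,\dots$ It is positive on $(-m,m)$ and nonpositive elsewhere. In particular $h'(m)<0$.

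Write $G(w)=\sum_jg_jw^j$, where $g_j=g_{-j}$ are real. Since $K(x)e^{jmx}=q^{-j^2}K(x-jm)$, the function $h$ has the required form with $\eta_j=q^{-j^2}g_j$. To estimate these coefficients, let $j\ge0$ and $|w|=q^{-2j}$. By \eqref{eq:triple} with $Q=q^2$,
$$
|G(w)|\le G(-|w|)\le\frac{C}{|w|}\Big(\sum_{l\in\Z}q^{2l^2-2jl}\Big)^2
=Cq^{2j-j^2}\Big(\sum_{l\in\Z}q^{2(l-j/2)^2}\Big)^2\le C'q^{2j-j^2},
$$
where $C,C'$ depend only on $q$. Cauchy's estimate gives $|g_j|\le C'q^{j^2+2j}$, that is $|\eta_j|\le C'q^{2|j|}$. This justifies the rearrangements and termwise differentiations below.

We now compute $F$. Let $Z(\xi):=\sum_jq^{j^2}e^{ij\xi}$, and let a tilde denote the shift of $\xi$ by $\pi$. Sampling $h$ and $h'$ on $m\Z$ we get
$$
\sum_lh(lm)e^{il\xi}=F(\xi)Z(\xi),\qquad\sum_lh'(lm)e^{il\xi}=imF(\xi)Z'(\xi).
$$
In the first series all terms with odd $l$ vanish. In the second, the only such terms that remain are $l=\pm1$. Hence
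\begin{equation}\label{eq:sample}
FZ=\tilde F\tilde Z,\qquad FZ'-\tilde F\tilde Z'=-b\sin\xi,\qquad\text{where }b:=-4h'(m)/m>0 .
\end{equation}
Eliminating $\tilde F$ we obtain
\begin{equation}\label{eq:FW}
FW=b\tilde Z\sin\xi,\qquad W:=Z\tilde Z'-Z'\tilde Z=i\sum_{j,l}(-1)^l(l-j)q^{j^2+l^2}e^{i(j+l)\xi}.
\end{equation}
In the last sum substitute $\alpha=l+j$ and $\beta=l-j$, which are integers of equal parity. The terms with even $\alpha,\beta$ cancel under $\beta\mapsto-\beta$. The terms with odd $\alpha,\beta$ factor, and give $W(\xi)=-Y'(0)Y(\xi)$, where
$$
Y(\xi):=\sum_{r\in\Z}(-1)^rq^{(2r+1)^2/2}e^{i(2r+1)\xi}=2iq^{1/2}\sin\xi\prod_{l\ge1}(1-q^{4l})|1-q^{4l}e^{2i\xi}|^2 .
$$
The second equality is \eqref{eq:triple} with $Q=q^2$ and $w=-q^2e^{2i\xi}$. Thus $W$ is a positive multiple of $\sin\xi\prod_l|1-q^{4l}e^{2i\xi}|^2$. Applying \eqref{eq:triple} also to $\tilde Z$, we conclude from \eqref{eq:FW} that, for some $c>0$,
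$$
F(\xi)=c\prod_{l\ge1}\frac{|1-q^{2l-1}e^{i\xi}|^2}{|1-q^{2l}e^{i\xi}|^2\,|1+q^{2l}e^{i\xi}|^2}.
$$
Put $a_j=(q^j+q^{-j})/2$, so that $1<a_1<a_2<\dots$ The $l$-th factor is a positive multiple of
$$
\frac{a_{2l-1}-\cos\xi}{a_{2l}-\cos\xi}\cdot\frac1{a_{2l}+\cos\xi},
$$
and both fractions are positive and decreasing in $\cos\xi$. Consequently $0<F(0)\le F\le F(\pi)$. By the first identity in \eqref{eq:sample},
$$
\frac{F(0)}{F(\pi)}=\frac{Z(\pi)}{Z(0)}=\frac{1-\Theta(m)}{1+\Theta(m)}.
$$
After multiplying $h$ by a positive constant we therefore have $F(0)=1-\Theta(m)$ and $F(\pi)=1+\Theta(m)$, which completes the proof.
\end{proof}

\subsection{Data with a gap}

\begin{theorem}\label{th:gap}
Let $P_\pm\subset\R$ be finite, let $\sigma_\pm>0$, and suppose that
$$
|p_+-p_-|\ge m\sqrt{\sigma_+^2+\sigma_-^2}\quad\text{for all }p_\pm\in P_\pm,
$$
where $m\geq 0$. Then
$$
D_{CS}(\de{P_+}_{\sigma_+},\de{P_-}_{\sigma_-})\ge\Phi(m).
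$$
\end{theorem}

\begin{proof}
For $m=0$ this is the Cauchy-Schwarz inequality, so let $m>0$ and $V=1$. Put $f=\de{P_+}_{\sigma_+}$ and $g=\de{P_-}_{\sigma_-}$. With the notation of Lemma~\ref{le:aux}, define an operator on $L^2(\R)$ by $Ug:=\sum_j\eta_j\,g(\cdot-jm)$. By \eqref{eq:prod},
$$
\langle f,Ug\rangle=\frac1{\sqrt{2\pi}|P_+||P_-|}\sum_{p_+,p_-}h(p_+-p_-)\le0 .
$$
The operator $I-U$ multiplies the Fourier transform by $1-F(m\xi)$, so its norm is at most $\Theta(m)$. Therefore
$$
\langle f,g\rangle\le\langle f,(I-U)g\rangle\le\Theta(m)\|f\|_2\|g\|_2 ,
$$
which is the assertion.
\end{proof}

Thus the worst case is an infinite chain of equidistant points with alternating labels. In the Evaluation Section we check that, for equal widths, finite sets come arbitrarily close to it.

\section{Theory: largest margin classifiers}

\subsection{Preliminaries}

We apply the notation of the previous section to $P_\pm=v^TX_\pm$ and $\sigma_\pm=\sigma_\pm(v)$, which makes $V,A_\times,A_\pm,\kappa$ functions of $v$. The \emph{normalized margin} and the \emph{smoothed margin} are
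$$
m(v):=\frac{\dist(v)}{\sqrt{V(v)}},\qquad\tilde m(v):=\sqrt{-2\log A_\times(v)},
$$
and we put $m_*:=\sup_{v\in S}m(v)$. For a constant width, $m=\dist/(\sqrt2\sigma)$. Under Silverman's rule the divergence is invariant under invertible linear maps of the data~\cite[Theorem 3.1]{CT}. The normalized margin shares this invariance, while the Euclidean one does not.

Comparing the average $A_\times$ with its largest term gives
\begin{equation}\label{eq:soft}
m(v)^2\le\tilde m(v)^2\le m(v)^2+2\log N .
\end{equation}
For a constant width, minimizing $\cip$ is the same as maximizing $\tilde m$. Hence \eqref{eq:soft} gives $\dist(\bar v)^2\ge\margin^2-4\sigma^2\log N$ for the minimizers of $\cip$. This is in substance the argument of~\cite{CT}, and it implies \eqref{eq:old}. One could treat the entropy terms in the same spirit, using $1/|X_\pm|\le A_\pm\le1$. That would cost a further $2\sigma^2\log N$, even for the smoothed margin. Theorem~\ref{th:gap} removes this dependence on $N$.

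\subsection{Margins maximization}

We come to the main result. The widths $\sigma_\pm(v)$ may be arbitrary positive functions.

\begin{theorem}\label{th:main}
Let $v,\bar v\in S$ satisfy $D(\bar v)\ge D(v)$. Then
\begin{equation}\label{eq:main}
\tilde m(\bar v)^2\ge\Phi(m(v))-\kappa(\bar v).
\end{equation}
For every $r\ge0$, the fraction of cross pairs with $|\bar v^T(x_+-x_-)|\le r\sqrt{V(\bar v)}$ is at most
\begin{equation}\label{eq:tail}
2\exp\Big(-\frac{m(v)^2-r^2-\kappa(\bar v)}2\Big).
\end{equation}
Moreover,
\begin{equation}\label{eq:hard}
m(\bar v)^2\ge m(v)^2-2\log(2N)-\kappa(\bar v).
\end{equation}
If $\bar v$ maximizes $D$, all three bounds hold with $m_*$ in place of $m(v)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:gap}, formula \eqref{eq:split} and $A_\pm\le1$,
$$
\Phi(m(v))\le D(v)\le D(\bar v)\le\tilde m(\bar v)^2+\kappa(\bar v),
$$
which is \eqref{eq:main}. By Lemma~\ref{le:Phi} it follows that
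$$
A_\times(\bar v)\le2\exp\big(-\tfrac12(m(v)^2-\kappa(\bar v))\big).
$$
If $\varepsilon$ is the fraction in question, then $A_\times(\bar v)\ge\varepsilon e^{-r^2/2}$, which gives \eqref{eq:tail}. For $r=m(\bar v)$ we have $\varepsilon\ge1/N$, and \eqref{eq:hard} follows. For the last assertion take the supremum over $v$.
\end{proof}

For a constant width we have $\kappa=0$ and $V=2\sigma^2$, and the theorem reads as follows.

\begin{corollary}\label{co:fixed}
Let $\sigma_\pm=\sigma$ be constant and let $\bar v$ maximize $D$. Then \eqref{eq:intro} holds and
$$
\dist(\bar v)^2\ge\margin^2-4\sigma^2\log(2N).
$$
For every $\varepsilon\in(0,1)$, all but a fraction $\varepsilon$ of the cross pairs satisfy
$$
(\bar v^T(x_+-x_-))^2\ge\margin^2-4\sigma^2\log(2/\varepsilon).
$$
\end{corollary}

As $\margin\,\dist(\bar v)\ge\dist(\bar v)^2$, the margin itself falls short of $\margin>0$ by at most $4\sigma^2\log(2N)/\margin$. The last bound of the corollary remains informative however large the sample is.

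Next we consider the default, parameter-free model. To shorten the formula we take classes of equal size.

\begin{corollary}\label{co:silverman}
Let $|X_+|=|X_-|=n$, and let $\rho^{-1}\Sigma_-\preceq\Sigma_+\preceq\rho\Sigma_-$. Put $\Sigma=\Sigma_++\Sigma_-$. Under Silverman's rule every maximizer $\bar v$ of $D$ satisfies
$$
\frac{\dist(\bar v)^2}{\bar v^T\Sigma\bar v}\ge\max_{v\in S}\frac{\dist(v)^2}{v^T\Sigma v}-\Big(\frac4{3n}\Big)^{2/5}\Big(2\log(2n^2)+\frac12\log\rho\Big).
$$
\end{corollary}

\begin{proof}
By \eqref{eq:silverman} we have $V(v)=(4/(3n))^{2/5}v^T\Sigma v$ and $\kappa\le|\log(\sigma_+/\sigma_-)|\le\frac12\log\rho$. Substitute these in \eqref{eq:hard}.
\end{proof}

So, for bounded $\rho$, MELC as originally defined is a largest margin classifier for the whitened data, up to $\mathcal O(n^{-2/5}\log n)$ in any dimension.

\subsection{Regularization}

The factor $2$ in our bounds is caused by points which have the opposite class on both sides. It disappears for a single threshold.

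\begin{proposition}
If $\min v^TX_+\ge\max v^TX_-$, then $D(v)\ge m(v)^2$. For such $v$, Theorem~\ref{th:main} holds with $m(v)^2$ in place of $\Phi(m(v))$, and without the factor $2$ in front of the exponential in \eqref{eq:tail} and in $\log(2N)$.
\end{proposition}

\begin{proof}
Let $V=1$ and $m=m(v)$, and let $f,g$ be the two density estimates. For $x\ge m$ we have $K(x)\le e^{-m^2/2}K(x-m)$. By \eqref{eq:prod},
$$
\langle f,g\rangle\le e^{-m^2/2}\langle f,g(\cdot-m)\rangle\le e^{-m^2/2}\|f\|_2\|g\|_2 .
$$
The rest of the proof of Theorem~\ref{th:main} is unchanged.
\end{proof}

Shifting in both directions gives a short proof of the weaker bound $D\ge m^2-2\log2$ for arbitrary data. Lemma~\ref{le:aux} is needed for the exact function $\Phi$, which is positive for all $m>0$.

\subsection{Classification theory}

So far the margin has been a property of the projection. We now check that the thresholds produced by the density estimates keep away from the training points.

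\begin{proposition}\label{pr:rule}
Let $m(v)>0$, and suppose that
$$
r:=\frac{\dist(v)}{\sigma_++\sigma_-}-\frac{2\log(2N)}{m(v)}\ge0 .
$$
Then the density-based rule gives the label $+$ to every point whose projection is within $r\sigma_+$ of $v^TX_+$, and the label $-$ to every point whose projection is within $r\sigma_-$ of $v^TX_-$.
\end{proposition}

\begin{proof}
Let $V=1$, $m=m(v)$ and $r':=(m-r\sigma_+)/\sigma_-$. Put $u=\sigma_+/\sigma_-$. Then
$$
r'-r=\frac{2(1+u)\log(2N)}m,\qquad r'+r\ge r'\sigma_-+r\sigma_+=m .
$$
A point $y\in\R$ within $r\sigma_+$ of $v^TX_+$ is at distance at least $r'\sigma_-$ from $v^TX_-$. Hence
$$
\log\frac{\de{v^TX_+}_{\sigma_+}(y)}{\de{v^TX_-}_{\sigma_-}(y)}\ge\frac{r'^2-r^2}2-\log(u|X_+|)\ge(1+u)\log(2N)-\log(u|X_+|)>0,
$$
because $u\log2>\log u$. The other class is treated symmetrically.
\end{proof}

No rule can have this property with $r\ge\dist(v)/(\sigma_++\sigma_-)$, since the two neighbourhoods then intersect.

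\section{Practical considerations}

In practice $D$ is optimized by steepest ascent, which yields only approximately stationary points. Theorem 4.1 of~\cite{CT} shows that descent on $\cip$ preserves linear separation when $\sigma$ is small, but it does not compare the final margin with the optimal one. In this section we make such a comparison for the full objective.

Assume that $\sigma_\pm(v)^2=v^TB_\pm v$ with positive definite matrices $B_\pm$. This covers both a constant width and Silverman's rule. The functions $D$, $m$ and $\kappa$ are then homogeneous of degree zero. With $B=B_++B_-$, the substitution $x\mapsto B^{-1/2}x$, $v\mapsto B^{1/2}v$ preserves them, so we work in coordinates in which $B_++B_-=I$. Then $V=1$ on $S$. Let $R$ be the larger of the diameters of $X_+$ and $X_-$ in these coordinates.

If $m(v)>0$, the \emph{cell} of $v$ consists of those $v'\in S$ for which $v'^Tz$ and $v^Tz$ have the same sign for all $z\in X_+-X_-$. We write $m_*(v)$ for the supremum of $m$ over this cell. When $v$ separates the classes linearly, $m_*(v)$ is the SVM margin in our coordinates.

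\begin{theorem}\label{th:local}
Let $v\in S$ satisfy $m(v)>0$, and put
$$
\Lambda:=(R+\sqrt2)e^{\kappa(v)}+\tfrac12\|\nabla D(v)\| .
$$
Then
$$
m(v)^2\ge m_*(v)^2-2\log N-\frac{4\log N+\Lambda^2}{m(v)^2}.
$$
\end{theorem}

\begin{proof}
Write $m=m(v)$ and $\tau=v^Tz$, and let $u\perp v$. We begin with the entropy terms. Let $s=\sigma_+(v)$ and $I_+=\int\de{v^TX_+}_s^2$. Let $\E_+$ denote the mean over the differences $z$ of pairs of points of $X_+$, with weights proportional to $e^{-\tau^2/(4s^2)}$. Put $\beta=\E_+\tau^2/(2s^2)$.

With the projected points held fixed, \eqref{eq:prod} gives $\partial_s\log I_+=(\beta-1)/s$. By Plancherel's theorem $I_+$ decreases in $s$, so $0\le\beta\le1$. Moreover $|\partial_us|=|u^TB_+v|/s\le\|u\|$. Using the Cauchy-Schwarz inequality we get
$$
|\partial_u\log I_+|=\Big|\frac{\beta-1}s\,\partial_us-\frac{\E_+[\tau\,u^Tz]}{2s^2}\Big|\le\Big(1+\frac R{\sqrt2}\Big)\frac{\|u\|}s .
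$$
The same bound holds for the other class, and $1/\sigma_++1/\sigma_-\le2\sqrt2e^{\kappa}$. Thus the derivative of the two entropy terms together is at most $2(R+\sqrt2)e^\kappa\|u\|$ in absolute value.

Let $\E$ denote the mean over the $N$ cross differences $z=x_+-x_-$, with weights proportional to $e^{-\tau^2/2}$. The derivative of the remaining term of $D$ in the direction $u$ is $2\E[\tau\,u^Tz]$. Hence $\E[\tau\,u^Tz]\le\Lambda\|u\|$.

Take $v'$ in the cell of $v$ and write $v'=av+u$, where $u\perp v$ and $a^2+\|u\|^2=1$. Since the signs agree,
$$
m(v')\,\E|\tau|\le\E[\tau\,v'^Tz]\le a\,\E\tau^2+\Lambda\|u\|\le\sqrt{(\E\tau^2)^2+\Lambda^2}.
$$
As $\E|\tau|\ge m$, we obtain
\begin{equation}\label{eq:r}
m_*(v)^2\le r^2+\Lambda^2/m^2,\qquad r:=\E\tau^2/\E|\tau| .
\end{equation}

It remains to estimate $r$. If $p_1,\dots,p_N$ are probabilities proportional to $e^{-\psi_1},\dots,e^{-\psi_N}$, then
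\begin{equation}\label{eq:gibbs}
\sum_ip_i\psi_i=-\sum_ip_i\log p_i-\log\sum_ie^{-\psi_i}\le\log N+\min_i\psi_i .
\end{equation}
For $\psi=\tau^2/2$ this gives $\E\tau^2\le m^2+2\log N$, and so $r/m\le1+2\log N/m^2$. Next apply \eqref{eq:gibbs} to the convex function $\psi(y)=y^2/2-\log y$ of $y=|\tau|$. The mean of $|\tau|$ under the corresponding weights is $r$, so Jensen's inequality gives $\psi(r)\le\psi(m)+\log N$. Therefore
$$
r^2\le m^2+2\log N+2\log(r/m)\le m^2+2\log N+4\log N/m^2 .
$$
Together with \eqref{eq:r} this proves the theorem.
\end{proof}

\begin{corollary}
Let $\bar\kappa=\max_S\kappa$, and suppose that $v_0\in S$ satisfies
$$
m_0^2:=m(v_0)^2-2\log(2N)-\bar\kappa>0 .
$$
Then every continuous curve in $S$ which starts at $v_0$, and along which $D$ does not decrease, stays in the cell of $v_0$. If it converges to a stationary point $v$, then
$$
m(v)^2\ge m_*(v_0)^2-2\log N-\frac{4\log N+(R+\sqrt2)^2e^{2\bar\kappa}}{m_0^2}.
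$$
\end{corollary}

\begin{proof}
By \eqref{eq:hard} we have $m^2\ge m_0^2$ along the curve and at its limit. Hence no cross difference changes the sign of its projection. Now apply Theorem~\ref{th:local}.
\end{proof}

For a constant width $\sigma\to0$ both $R$ and $m_0$ are of order $1/\sigma$, so the last fraction stays bounded. Steepest ascent thus finds the largest squared Euclidean margin of its cell up to $4\sigma^2\log N+\mathcal O(\sigma^2)$.

The theorem also adds to what was known about the simplified model of~\cite{CT}. At a stationary point of $\cip$ with constant width we have $\E[\tau\,u^Tz]=0$, so the proof works with $\Lambda=0$. Every such point with $\dist(v)>0$ is therefore within $4\sigma^2(1+4\sigma^2/\dist(v)^2)\log N$ of the largest squared margin of its cell.

\section{Evaluation}

We now test Theorem~\ref{th:main} on explicit datasets in $\R^2$. For a constant width we take $\sigma=1/\sqrt2$, so that $V=1$ and $m=\dist$. Other widths are obtained by scaling. The standard basis is denoted by $e_1,e_2$.

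\subsection{Toy dataset}

Our first dataset is an alternating chain when seen along $e_1$, and a pair of points when seen along $e_2$.

\begin{theorem}\label{th:toy}
Let $\mu>0$ and $\sqrt{\Phi(\mu)}<t<\mu$. There is a dataset in $\R^2$ for which, with $\sigma=1/\sqrt2$, we have $m_*=\mu$, the only maximizers of $D$ are $\pm e_2$, and $m(e_2)=\tilde m(e_2)=t$.
\end{theorem}

\begin{proof}
Fix an integer $L\ge1$. For $|j|\le L$ take $\binom{2L}{L+j}$ copies of $(j\mu,0)$ in $X_+$ if $j$ is even, and as many copies of $(j\mu,t)$ in $X_-$ if $j$ is odd. The classes have equal sizes. We have $m(e_1)=\mu$, $m(e_2)=\tilde m(e_2)=t$ and $D(e_2)=t^2$. For $v=(c,s)\in S$, the cross differences $(\pm\mu,-t)$ show that $m(v)\le\big||c|\mu-|s|t\big|\le\mu$. Hence $m_*=\mu$.

By Vandermonde's identity, the number of ordered pairs of data points whose indices differ by $j$ is $p_j=\binom{4L}{2L+j}$. Put
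$$
\Theta_L(a):=\frac{\sum_{j\text{ odd}}p_je^{-j^2a^2/2}}{\sum_{j\text{ even}}p_je^{-j^2a^2/2}}.
$$
The first coordinates of the cross differences are symmetric about zero, and $K(y+x)+K(y-x)\ge2K(x)K(y)$. Therefore $2A_\times/(A_++A_-)\ge K(st)\,\Theta_L(|c|\mu)$, and by \eqref{eq:split}
\begin{equation}\label{eq:toy}
D(v)\le s^2t^2-2\log\Theta_L(|c|\mu).
\end{equation}
It suffices to find $L$ such that
\begin{equation}\label{eq:need}
-2\log\Theta_L(a)<a^2t^2/\mu^2\quad\text{for }0<a\le\mu,
\end{equation}
for then $D(v)<t^2$ whenever $c\ne0$.

Consider small $a$ first. Let $q=e^{-a^2/2}$, and let $Z,\tilde Z$ be defined for this $q$ as in the proof of Lemma~\ref{le:aux}. By Parseval's identity, $\Theta_L=(1-r_L)/(1+r_L)$, where
$$
r_L=\frac{\sum_j(-1)^jp_jq^{j^2}}{\sum_jp_jq^{j^2}}=\frac{\int_0^\pi\tilde Z(\xi)\cos^{4L}(\xi/2)\,d\xi}{\int_0^\pi Z(\xi)\cos^{4L}(\xi/2)\,d\xi}.
$$
By \eqref{eq:triple} the function $\tilde Z/Z$ is positive and increasing on $[0,\pi]$, and $r_L$ is its mean with the weight $Z\cos^{4L}(\xi/2)$. Raising $L$ multiplies this weight by a decreasing function, which does not increase the mean. Thus
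$$
0\le r_L\le r_1=\frac{3-4q+q^4}{3+4q+q^4}=\mathcal O(a^4).
$$
So \eqref{eq:need} holds on an interval $(0,a_0]$ which does not depend on $L$.

On $[a_0,\mu]$ we have $\Theta_L\to\Theta$ uniformly as $L\to\infty$, because $0\le p_j/p_0\le1$ and $p_j/p_0\to1$. By Lemma~\ref{le:Phi}, $\Phi(a)\le a^2\Phi(\mu)/\mu^2$ on this interval, and $\Phi(\mu)<t^2$. Hence \eqref{eq:need} holds there for large $L$.
\end{proof}

Letting $t^2\to\Phi(\mu)$, we see that $\Phi$ cannot be increased in \eqref{eq:main} at any point. Taking $v=e_1$ in \eqref{eq:toy} and letting $L\to\infty$ shows the same for Theorem~\ref{th:gap}. The example also makes the effect of the entropies explicit: MELC gives up nearly $\mu^2-\Phi(\mu)$ of squared margin in exchange for a single threshold.

\subsection{Silverman's rule}

A few distant points suffice to prescribe the widths given by \eqref{eq:silverman}. Fix $b_+\ge b_->0$ with $b_+^2+b_-^2=1$. For classes of size $n$ define $T\asymp n^{7/10}$ by $4(4/3)^{2/5}n^{-7/5}T^2=1$. The \emph{ballast} consists of the four positive points $(\pm T/\sqrt2,\pm Tb_+)$, and four copies of each of the four negative points $(\pm T/(2\sqrt2),\pm Tb_-/2)$.

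In each class the ballast sums to zero, and the sum of $xx^T$ over it is $4T^2\,\mathrm{diag}(1/2,b_\pm^2)$. If all other points have norm at most $\varrho=o(T)$, then \eqref{eq:silverman} reads $\sigma_\pm(v)^2=v^TB_\pm v$ with
\begin{equation}\label{eq:ballast}
B_\pm=\mathrm{diag}(1/2,b_\pm^2)+\mathcal O(n^{-2/5}\varrho^2).
\end{equation}
In each coordinate, every ballast point is at a distance of order $T$ from the whole opposite class.

Take $b_\pm=1/\sqrt2$, and place the remaining points on the sites of the toy dataset, in proportions tending to the original ones as $n\to\infty$. Then $\kappa\to0$, while $D$ and $\tilde m$ converge uniformly on $S$ to their values for the toy dataset. So the maximizers tend to $\pm e_2$ and $\tilde m(\bar v)\to t$, whereas $m(e_1)\to\mu$. Thus $\Phi$ is optimal under Silverman's rule as well.

\subsection{Impact of the sample size}

We finally show that the factor $2$, the term $\log N$ and the term $\kappa$ in \eqref{eq:hard} are all needed at the same time.

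\begin{theorem}\label{th:hard}
Let $c\in(0,2)$, $\kappa_0\ge0$ and $\delta\in(0,1)$. For all large $n$ there is a dataset in $\R^2$ with $|X_\pm|=n$ for which, under Silverman's rule,
$$
\max_S\kappa\le\kappa_0+\delta,\qquad m_*^2\ge2\log(cN)+\kappa_0,
$$
and every maximizer $\bar v$ of $D$ has $m(\bar v)\le\delta$. For $\kappa_0=0$ the same holds with the constant width $1/\sqrt2$.
\end{theorem}

\begin{proof}
Choose an integer $L\geq1$ and a number $c'$ with $c<c'<2-1/L$. Define $\mu>0$ by $\mu^2=2\log(c'N)+\kappa_0$, so that $\mu\asymp\sqrt{\log n}$. Choose $b_\pm$ with $2b_+b_-=e^{-\kappa_0}$. The dataset consists of the ballast and the following points:
\begin{itemize}
\item the \emph{colliding pair} $(0,4\mu)\in X_+$ and $(\mu,4\mu)\in X_-$,
\item the \emph{guards} $(x,-\mu^5)\in X_-$, for all $x\in\frac\delta2\Z$ with $\mu^2\le|x|\le\mu^8$,
\item the \emph{core}, that is all remaining points, spread as evenly as possible over the sites $(2j\mu,0)$ for $X_+$ and $((2j+1)\mu,2\mu)$ for $X_-$, where $0\le j<L$.
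\end{itemize}
Only $\mathcal O(\mu^8)=o(n)$ points lie outside the core. By \eqref{eq:ballast}, $B_\pm=\mathrm{diag}(1/2,b_\pm^2)+\mathcal O(n^{-1/3})$, so $V=1+\mathcal O(n^{-1/3})$ uniformly on $S$. This and the form of $B_\pm$ are all that we use about the widths, so the constant width is covered too. In particular $\kappa\le\kappa_0+o(1)$ on $S$, and $\kappa(e_2)\to\kappa_0$. Since $\dist(e_1)=\mu$, the bound on $m_*$ holds for large $n$.

Along $e_2$ the colliding pair is at distance zero, and every other cross pair is at distance at least $2\mu$. Hence $A_\times(e_2)=(1+o(1))/N$. The core of each class projects to one point, so $A_\pm(e_2)\to1$. By \eqref{eq:split},
$$
D(e_2)=2\log N+\kappa_0+o(1)=\mu^2-2\log c'+o(1).
$$
Now let $v=(\cos\theta,\sin\theta)$. We distinguish three cases.

If $|\tan\theta|<\mu^{-3}$, we may assume that $\cos\theta>0$. The projection of each core point differs from its first coordinate by $\mathcal O(\mu^{-2})$. There are $2L-1$ pairs of adjacent sites with opposite labels. Uniformly in such $v$ we therefore have
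\begin{equation}\label{eq:case1}
A_\times\ge\Big(\frac{2L-1}{L^2}-o(1)\Big)e^{-\mu^2/2},\qquad A_\pm\le\frac1L+o(1),\qquad\kappa=o(1).
\end{equation}
Thus $D(v)\le\mu^2-2\log(2-1/L)+o(1)<D(e_2)$, and $v$ is not a maximizer.

If $\mu^{-3}\le|\tan\theta|\le\mu^2$, there is a guard $(x,-\mu^5)$ with $|x-\mu^5\tan\theta|\le\delta/2$. Its projection is within $\delta/2$ of that of $(0,0)\in X_+$, so $\dist(v)\le\delta/2$.

In the remaining case $|\cos\theta|<\mu^{-2}$, and the colliding pair gives $\dist(v)\le1/\mu\le\delta/2$.

Every maximizer falls into one of the last two cases, and so has $m(\bar v)\le\delta$.
\end{proof}

The same dataset explains the constant in \eqref{eq:old}. Take the constant width, $\kappa_0=0$, $L=1$ and $c'=1/2$. In the first case \eqref{eq:case1} gives $A_\times(v)\ge(2-o(1))/N>A_\times(e_2)$, so every minimizer of $\cip$ has margin at most $\delta$. However, $\margin-\sigma\sqrt{2\log N}\ge\mu-\sqrt{\log N}\to\infty$.

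\section{Conclusions}

We have shown that MELC, with its entropy terms and with any choice of window widths, is a large margin classifier. For equal widths, the worst-case loss of squared normalized margin is exactly $m_*^2-\Phi(m_*)\le2\log2$ in the smoothed sense. In the hard sense it is at most $2\log(2N)$, and unequal widths add $\kappa$. This bound is asymptotically attained in the plane, also under Silverman's rule.

For stationary points we obtained the same leading term within each cell. We do not know whether the term $\Lambda^2/m^2$ in that result is optimal, nor the exact form of Theorem~\ref{th:gap} for a prescribed ratio of unequal widths. The computational problem of finding the best cell is not addressed here.

\end{document}
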